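# On the Round Complexity of the Privacy-preserving Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized eigenvalue problem (GEP) can be solved privately by perturbing its two matrices once, or by perturbing every step of an iterative solver. We determine the whole trade-off between these two designs in the local model. Let the data be Gaussian in dimension $d$, with eigengap $\gamma$ and condition number $\kappa$. With $n$ users and no initial vector, the optimal number of rounds of an $\epsilon$-locally private protocol is
$$\Theta\Big(\sqrt{\kappa/\gamma}\,\log\frac{d^3}{n\epsilon^2}\Big).$$
This holds throughout $d^2\ll n\epsilon^2\ll d^3$, and one round suffices above that range. The lower bound allows arbitrary nonlinear messages and full interaction. The same law, with $n^2\rho$ in place of $n\epsilon^2$, governs central algorithms built from Gaussian-noised sums with budget $\rho\le1/d$. For larger budgets we prove a weaker trade-off. The proof shows that below the one-round threshold, a private algorithm cannot outrun a block Krylov method.

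**Keywords:** Differential Privacy, Generalized eigenvalue, Round complexity, Lower bounds

## 1. Introduction

Principal component analysis (PCA), Fisher's discriminant analysis and sliced inverse regression all reduce to the following problem.

**Definition 1 (GEP)** *Let $A\succeq0$ and $B\succ0$ be $d\times d$ matrices. Their generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ are the roots of $\det(A-\lambda B)$. A leading generalized eigenvector is a unit vector $v_1$ with $Av_1=\lambda_1Bv_1$.*

The vector $v_1$ maximizes the Rayleigh quotient
$$J(v)=\frac{v^\top Av}{v^\top Bv}.\tag{1}$$

When $A$ and $B$ come from personal records, differential privacy (DP) (Dwork et al., 2006) requires noise somewhere in the computation. The iterative methods of Hu et al. (2023) and Xia et al. (2024) need an initial vector close to $v_1$. Chen et al. (2025) aim to remove this requirement by combining simultaneous reduction with noisy gradient steps. In their experiments, iterating works much better than perturbing $A$ and $B$ once. They nevertheless keep the number of iterations small, because each one costs noise.

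This raises a basic question: *without an initial vector, how many noisy iterations are necessary, and how many records does each one save?*

Classical lower bounds for eigensolvers do not answer it, because they assume access through matrix-vector products. A private algorithm can apply any nonlinear function to a record, and it can view all $d^2$ entries in every round.

We find that these extra powers give no speed-up until there are almost enough records to finish in one round. Let $N=n\epsilon^2$ for a local protocol, and let $N=n^2\rho$ for a central algorithm that uses Gaussian-noised sums with budget $\rho$. In this summary, $\ll$ hides powers of $\kappa/\gamma$ and $\log(nd)$. Our contributions are as follows.

- For $d^2\ll N\ll d^3$, every local protocol needs $\Omega(\sqrt{\kappa/\gamma}\log(d^3/N))$ rounds. So does every noisy-sum algorithm with $\rho\le1/d$. In particular, saving a factor $d^{0.01}$ in sample size over one-shot perturbation already takes $\Omega(\sqrt{\kappa/\gamma}\log d)$ rounds.
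- A polynomial-time algorithm with a random start matches this bound up to an absolute constant, in both models.
- An initial vector of correlation $\omega$ can at best shorten the logarithm to about $\log(1/\omega)$.
- For every budget $\rho\le1$ and every fixed $r$, a noisy-sum algorithm with $r$ rounds needs $N\ge d^{2+1/r-o(1)}$.

## 2. Related Works

One-shot perturbation for PCA was analyzed by Dwork et al. (2014), and by Wang and Xu (2020) in the local model. Iterative methods include those of Hardt and Price (2014) and Liu et al. (2022). For Gaussian data, Gu et al. (2026) and Ene and Nguyen (2026) obtain gap-free guarantees with sample size nearly linear in $d$. The latter use $O(\alpha^{-1}\log d)$ iterations for error $\alpha$. Without privacy, block Krylov methods (Musco and Musco, 2015) and the $\sqrt{\kappa/\gamma}$ rate for GEP (Allen-Zhu and Li, 2017) are known. Our algorithm combines these ideas. The main contribution is the lower bound.

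Smith et al. (2017) asked when local privacy requires interaction. Lower bounds are known for large-margin classification in one round (Dagan and Feldman, 2020), and for pointer chasing in several rounds (Joseph et al., 2020). We know of no earlier tight round bound for a private eigenproblem, even for PCA.

The closest lower bounds are non-private. Simchowitz et al. (2018) show that PCA needs $\Omega(\gamma^{-1/2}\log d)$ matrix-vector products. We use their deformed Wigner instance and their conditioning lemma. Kacham and Woodruff (2023) show that low-rank recovery from $k$ general linear measurements per round needs $\Omega(\log(d^2/k)/\log\log d)$ rounds. Neither result covers nonlinear functions of records.

We also borrow score calculations (Cai et al., 2023), random range finding (Halko et al., 2011), and the simulation of local protocols by rejection sampling (Kasiviswanathan et al., 2011; Joseph et al., 2019).

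## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_*$ for the nuclear norm. Let $\operatorname{sym}(X)=(X+X^\top)/2$ and
$$\cos_B(v,w)=\frac{|v^\top Bw|}{\sqrt{v^\top Bv\cdot w^\top Bw}},\qquad \sin_B^2=1-\cos_B^2.$$
The letters $c,C$ denote positive absolute constants that may change between lines.

A record is $x=(x^A,x^B,\tau)$. Its parts are independent, with $x^A\sim\mathcal N(0,A)$, $x^B\sim\mathcal N(0,B)$, and a tag $\tau$ uniform on $[0,1]$. Tags let an algorithm address random batches. Accuracy refers to $n$ independent records. Privacy must hold for arbitrary records.

**Definition 2 (Noisy-sum algorithm)** *In round $t=1,\dots,r$, the algorithm uses its coins and the earlier answers to choose a measurable map $q_t$ from records to a Euclidean space. It receives*
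$$Y_t=\sum_{i=1}^nq_t(x_i)+\xi_t,\qquad\xi_t\sim\mathcal N(0,I).$$
*It has budget $\rho\le1$ if $\sum_t\|q_t(x)\|^2\le\rho$ for every $x$ in every execution.*

Such an algorithm is $2\rho$-zCDP (Bun and Steinke, 2016; Feldman and Zrnic, 2021). Hence it is $(\epsilon,\delta)$-DP with $\epsilon=2\rho+2\sqrt{2\rho\log(1/\delta)}$. The class includes matrix perturbation and noisy gradient methods with any clipping rule.

**Definition 3 (Local protocol)** *In round $t=1,\dots,r$, each user $i$ publishes $o_{i,t}\sim\mathcal R_{i,t}(\cdot\mid x_i)$. The randomizers may depend on public coins and all earlier rounds. The protocol is $\epsilon$-private, with $\epsilon\le1$, if for all $i,t$ and all records $x,x_0$,*
$$\psi_{i,t}(x):=\prod_{s\le t}\frac{d\mathcal R_{i,s}(\cdot\mid x)}{d\mathcal R_{i,s}(\cdot\mid x_0)}(o_{i,s})\in[e^{-\epsilon},e^\epsilon].$$

We use four standard results.

**Lemma 4 (Tropp, 2015)** *For fixed symmetric $d\times d$ matrices $G_s$ and independent standard Gaussians $\xi_s$, we have $\mathbb E\|\sum_s\xi_sG_s\|\le\sqrt{2\log(2d)}\,\|\sum_sG_s^2\|^{1/2}$.*

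**Lemma 5 ($M^*$ bound; Vershynin, 2018)** *Let $\Pi$ project onto the orthogonal complement of $k$ independent samples from $\mathcal N(0,K)$. Then $\mathbb E\|K^{1/2}\Pi\|\le C\sqrt{\operatorname{tr}K/k}$.*

This is the usual bound on a random section of codimension $k$, applied to the ellipsoid $\{K^{1/2}y:\|y\|\le1\}$.

**Lemma 6 (GOE)** *Let $W$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|W\|_F^2/4)$.*

*(a) $\mathbb E\lambda_{\max}(W)\le2$, and every function of $W$ that is 1-Lipschitz in $\|\cdot\|_F$ has variance at most $2/d$ (Davidson and Szarek, 2001).*

*(b) In a random orthonormal basis with any prescribed first vector, $W$ is tridiagonal. Its diagonal is centered and its $i$-th off-diagonal entry has law $\chi_{d-i}/\sqrt d$ (Trotter, 1984).*

*(c) Let each $y_i$ be a function of $Wy_1,\dots,Wy_{i-1}$. Given $Wy_1,\dots,Wy_m$, the compression $X$ of $W$ to $\{y_1,\dots,y_m\}^\perp$ has density proportional to $\exp(-d\|X\|_F^2/4)$ (Simchowitz et al., 2018).*

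**Lemma 7 (Duchi et al., 2018)** *There is an efficient, unbiased, $\epsilon$-private randomizer for the ball of radius $\Gamma$ in $\mathbb R^m$. Its output has density at most $2$ relative to the uniform law on a sphere of radius at most $C\Gamma\sqrt m/\epsilon$. In particular, it is $C\Gamma/\epsilon$-sub-Gaussian.*

**Definition 8 (The task)** *Let $d\ge3$, $\kappa\ge1$ and $0<\gamma\le1/200$. The class $\mathcal P(\kappa,\gamma)$ consists of the pairs with*
$$\kappa^{-1}I\preceq B\preceq I,\qquad\tfrac12\le\lambda_1\le1,\qquad\lambda_1-\lambda_2\ge\gamma.$$
*An algorithm solves $\mathcal P(\kappa,\gamma)$ if, for every such pair, its output satisfies $\cos_B^2(\hat v,v_1)\ge1/2$ with probability at least $2/3$. It solves the class from an $\omega$-warm start if it does so whenever it is also given a vector $v_0$ with $\cos_B(v_0,v_1)\ge\omega$.*

PCA is the case $\kappa=1$. Throughout,
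$$g=\gamma/\kappa,\qquad\ell=\log(nd),\qquad\Lambda=(\ell/g)^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. As before, $N$ is $n^2\rho$ or $n\epsilon^2$ according to the model.

## 4. Method

The matrix $\lambda_1B-A$ has kernel spanned by $v_1$, and its other eigenvalues lie in $[g,1]$. Indeed, it is at most $I$, and its quadratic form is at least $\gamma v^\top Bv\ge g\|v\|^2$ on the $B$-orthogonal complement of $v_1$.

Given $\lambda_1$, a Chebyshev recurrence therefore amplifies $v_1$ by $1+\Omega(\sqrt g)$ per step, without inverting $B$. We try a grid of values for $\lambda_1$ in parallel. Spare records go into a wider starting block, since $k$ random vectors span a direction of correlation about $\sqrt{k/d}$ with $v_1$.

Let $R$ be the number of calls to Algorithm 1 made by Algorithm 2. Split $[0,1]$ into $R$ equal intervals. Each call uses only the records whose tags lie in its own interval.

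**Algorithm 1** $\mathrm{Mult}(A,X)$, and likewise $\mathrm{Mult}(B,X)$

*Input:* $X\in\mathbb R^{d\times k}$.

1. For each record in the batch, clip $x^A(x^A)^\top X/\|X\|$ to Frobenius norm $\Gamma=C\ell\sqrt{dk}$.
2. In the noisy-sum model, sum these matrices and add $\mathcal N(0,\Gamma^2/\rho)$ to each entry. In the local model, randomize each one by Lemma 7 and sum the results.
3. Return the sum multiplied by $R\|X\|/n$.

**Algorithm 2** Private block Chebyshev iteration

*Input:* $g$, block size $k$, iteration number $T$.

1. Draw a uniformly random $X_0\in\mathbb R^{d\times k}$ with orthonormal columns. Set $X_{-1}=0$.
2. For each $\mu$ in a $g^3$-grid of $[1/2,1]$, in parallel, compute for $t=0,\dots,T-1$
$$X_{t+1}=(2+g)X_t+2\,\mathrm{Mult}(A,X_t)-2\mu\,\mathrm{Mult}(B,X_t)-X_{t-1}.$$
Let $v_\mu$ be a top left singular vector of $X_T$.
3. Return the $v_\mu$ that maximizes $v_\mu^\top\mathrm{Mult}(A,v_\mu)\big/v_\mu^\top\mathrm{Mult}(B,v_\mu)$.

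**Theorem 9** *Algorithm 2 uses $T+1$ rounds. Its two versions are a noisy-sum algorithm with budget $\rho$ and an $\epsilon$-private local protocol.*

This holds because each record enters exactly one call. There it contributes either a query of norm at most $\sqrt\rho$, after scaling the noise to unit variance, or one $\epsilon$-private message.

## 5. Error Estimation

We first bound the number of rounds that Algorithm 2 needs to reach the target error, and then show that it cannot be improved. The proofs are in the Supplementary Material.

**Theorem 10** *In either model, let $d^2\Lambda\le N\le d^3$. With $k=\lfloor N/(d^2\Lambda)\rfloor$ and $T=\lceil Cg^{-1/2}\log(d/(kg))\rceil$, Algorithm 2 solves $\mathcal P(\kappa,\gamma)$ in polynomial time and*
$$O\big(\sqrt{\kappa/\gamma}\,\log(d^3\Lambda/N)\big)$$
*rounds. If $N\ge d^3\Lambda$, one round suffices.*

**Theorem 11** *If an $r$-round noisy-sum algorithm solves $\mathcal P(\kappa,\gamma)$ from an $\omega$-warm start, then*
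$$r\ge c\sqrt{\frac\kappa\gamma}\,\log\frac1{\Lambda\beta},\qquad\beta=\max\Big\{\sqrt{\frac N{d^3}},\ \omega,\ \frac1{\sqrt d},\ \frac{n\rho}d\Big\}.\tag{2}$$

**Theorem 12** *The bound (2) holds for every $\epsilon$-private local protocol, with $N=n\epsilon^2$ and without the term $n\rho/d$.*

Setting $\omega=0$ gives the main result.

**Theorem 13** *Let $d^2\Lambda\le N\le d^3/\Lambda^4$. The smallest number of rounds in which a local protocol solves $\mathcal P(\kappa,\gamma)$ is*
$$\Theta\Big(\sqrt{\frac\kappa\gamma}\,\log\frac{d^3}N\Big).$$
*The same is true for noisy-sum algorithms with budget $\rho\le1/d$.*

Indeed, in both cases $\beta=\sqrt{N/d^3}$ and $\Lambda\le(d^3/N)^{1/4}$, so the upper and lower bounds agree.

For central algorithms with nearly linear sample size, a much larger budget is allowed. If $n\sqrt\rho=d^{1+o(1)}$ and $\Lambda=d^{o(1)}$, then Theorem 11 gives $\Omega(\sqrt{\kappa/\gamma}\log d)$ rounds whenever $\rho\le d^{-a}$ for a fixed $a>0$. For the remaining budgets we have the following.

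**Theorem 14** *Let $d\ge C$, $\rho\le1$ and $r\le\frac12\log d$. If an $r$-round noisy-sum algorithm solves $\mathcal P(1,\gamma)$, then $N\ge d^{2+1/r}e^{-C\sqrt{\log d}}$.*

To compare with Chen et al. (2025), recall that their stated error is $\tilde O(d/(n^2\epsilon^2\xi^2))$ for unit-norm records and regularization $\xi$. Scaling well-conditioned Gaussian records to unit norm makes the eigenvalues of $B$ of order $1/d$. With $\xi$ at that scale, their bound needs $n\gtrsim d^{3/2}/\epsilon$, which is the one-round regime.

For constant $\kappa$ and $\gamma$, Theorems 10 and 14 show that iteration with clipping lowers this to $\tilde O(d/\sqrt\rho)$, while every one-round noisy-sum algorithm needs $d^{3/2-o(1)}/\sqrt\rho$.

## 6. Conclusions

For local protocols, and for noisy-sum algorithms with $\rho\le1/d$, the exchange rate between rounds and records is now known: each halving of $N$ below $d^3$ costs $\Theta(\sqrt{\kappa/\gamma})$ rounds on average. GEP therefore needs a factor of order $\sqrt\kappa$ more rounds than PCA with the same gap.

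Two questions remain. We have not optimized the powers of $\kappa/\gamma$ in $\Lambda$, which determine the ends of the range in Theorem 13. For central algorithms with a constant budget, Theorem 14 does not match Theorem 10. Closing that gap requires removing the term $n\rho/d$ from (2).

## Supplementary Material

### A. Proof of Theorem 10

**One call.** Fix a unit vector $w$. Condition on the tags and on the earlier calls, so that $X$ is fixed and the batch is fresh. The hypothesis on $N$ gives $n\ge d\sqrt\Lambda$, so $b=n/R\ge Cd\ell$. With probability $1-(nd)^{-3}$, all of the following hold.

- The batch has size $b(1\pm C\sqrt{\ell/b})$.
- No record is clipped, because $A\preceq B\preceq I$.
- The sampling error $E'$ satisfies $\|E'\|\le C\sqrt{d\ell/b}\,\|X\|$ and $\|w^\top E'\|\le C\sqrt{k\ell/b}\,\|X\|$. This follows from Bernstein's inequality and a net.
- The privacy noise $E''$ satisfies $\|E''\|\le C\sqrt{d\ell}\,\sigma$ and $\|w^\top E''\|\le C\sqrt{k\ell}\,\sigma$, where $\sigma=\Gamma R\|X\|/\sqrt N$. This follows from a net, since $E''$ is $C\sigma$-sub-Gaussian.

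Thus the total error $E$ of the call satisfies
$$\|E\|\le\nu\|X\|,\qquad\|w^\top E\|\le\nu\sqrt{k/d}\,\|X\|,\qquad\nu=C\ell^2\big(\sqrt{dR/n}+dR\sqrt{k/N}\big).\tag{3}$$
Both $T$ and $R=O(Tg^{-3})$ are bounded by fixed powers of $\ell/g$. For large $C_0$ we therefore have $\nu\le cg^2/(T+1)^3$, with $c$ as small as we wish.

**The recurrence.** Take a grid point with $|\mu-\lambda_1|\le g^3$, and let $F=(1+g/2)I+A-\mu B$. By Section 4 and Weyl's inequality, $F$ has top eigenvalue $z\ge1+g/4$, and its other eigenvalues lie in $[-1,1]$. Its top eigenvector $w$ satisfies $\sin(w,v_1)\le2g^2$ by the Davis–Kahan theorem.

With probability at least $0.8$, (3) holds in all calls and $a:=\|w^\top X_0\|\ge c\sqrt{k/d}$. The iteration is then $X_{t+1}=2FX_t-X_{t-1}+E_t$, with
$$\|E_t\|\le\frac{g^2\|X_t\|}{(T+1)^3},\qquad\|w^\top E_t\|\le\frac{ag^2\|X_t\|}{(T+1)^3}.$$
In terms of the Chebyshev polynomials of the second kind,
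$$X_t=\mathsf U_t(F)X_0+\sum_{s<t}\mathsf U_{t-1-s}(F)E_s.$$
Here $|\mathsf U_t|\le t+1$ on $[-1,1]$. Also $\varrho^t\le\mathsf U_t(z)\le(t+1)\varrho^t$, where $\varrho=z+\sqrt{z^2-1}\ge1+\sqrt{g/2}$.

We claim that $\|X_t\|\le2(T+1)(1+a\varrho^t)$. If this holds before time $t$, the sum over $s$ has norm at most $4g^2a\varrho^t$ along $w$, and at most $2g^2(1+a\varrho^t)$ on $w^\perp$. This proves the claim at time $t$.

Our choice of $T$ gives $a\varrho^T\ge(T+1)/g^2$. Hence
$$\|w^\top X_T\|\ge(1-4g^2)a\varrho^T,\qquad\|(I-ww^\top)X_T\|\le5g^2a\varrho^T.$$
It follows that $\sin(v_\mu,w)\le6g^2$. So $\sin_B^2(v_\mu,v_1)\le\kappa(8g^2)^2\le\gamma/8$, and $J(v_\mu)\ge\lambda_1-\gamma/8$.

**Selection.** Errors of at most $g^2$ in the numerator and denominator change $J$ by at most $4\kappa g^2\le\gamma/8$. The output therefore has $J(\hat v)\ge\lambda_1-3\gamma/8$. Since $J(v)\le\lambda_1-\gamma\sin_B^2(v,v_1)$ for every $v$, the algorithm succeeds.

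If $N\ge d^3\Lambda$, call $\mathrm{Mult}(A,I)$ and $\mathrm{Mult}(B,I)$ once and maximize the estimated quotient over all $v$. The selection argument applies unchanged. ∎

### B. Proof of Theorem 11

We prove that success probability $1/2$ already forces
$$e^{82r\sqrt g}\ge\frac{g^{C_1}}{\beta\log d}\tag{4}$$
for a large absolute constant $C_1$. This implies (2). We may assume $\beta\le g^{C_1}$, so that $d\ge g^{-2C_1}$.

The plan is to attach a small random subspace to each round, such that the answers barely depend on the unknown matrix away from these subspaces. We then follow a planted vector through the Krylov spaces that they generate.

#### B.1. The hard instance

Put $h=24g\le0.12$. Let
$$M=W+\theta uu^\top,$$
where $W$ is as in Lemma 6 and $u\sim\mathcal N(0,I/d)$ is independent of $W$.

For $\theta=1+4\sqrt h$, apply Lemma 6(b) with first vector $u/\|u\|$, and test $M$ on the vector $(\theta^{-i})_{0\le i<d}$. Since $\mathbb E\chi_{d-i}/\sqrt d\ge1-(i+1)/d$, we get
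$$\mathbb E\lambda_{\max}(M)\ge\theta+\theta^{-1}-\frac C{d\sqrt h}\ge2+4h.$$
For $\theta=0$ the expectation is at most $2$. By continuity we can fix $\theta\in[0,1+4\sqrt h]$ with $\mathbb E\lambda_{\max}(M)=2+4h$. Note that $\theta\le\min\{3,e^{20\sqrt g}\}$.

Let $\Omega$ be the set of $(M,u)$ with
$$\|W\|<2+h,\qquad\|u\|<2,\qquad|\lambda_{\max}(M)-2-4h|<h.$$
Replacing $u$ by $u/\|u\|$ changes $\lambda_{\max}(M)$ by at most $3\big|\|u\|^2-1\big|$. Lemma 6(a) and rotation invariance then show that $\lambda_{\max}(M)$ has variance $O(1/d)$. By Chebyshev's inequality, with probability at least $1/2$ the three quantities above are at most $2+h/2$, $3/2$ and $h/2$ respectively.

Choose a smooth cutoff $\phi(M,u)\in[0,1]$ that equals $1$ on this smaller set, is supported in $\Omega$, and has $\|\nabla\phi\|\le C/g$. From now on $(M,u)$ has density
$$\pi(M,u)\propto\phi^2\exp\Big(-\frac d4\|M-\theta uu^\top\|_F^2-\frac d2\|u\|^2\Big),$$
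and $W$ denotes $M-\theta uu^\top$. Under this law,
$$\mathbb E\|\nabla\log\phi^2\|\le C/g.\tag{5}$$

On $\Omega$, the top eigenvalue of $M$ lies in $[2+3h,2+5h]$, and the others lie in $[-2-h,2+h]$. Define
$$(A,B)=\begin{cases}\big(\frac16(3I+M),\ I\big),&\kappa<2,\\[3pt]\big(\frac1\kappa I,\ \frac1\kappa I+\frac1{12}((2+5h)I-M)\big),&\kappa\ge2.\end{cases}$$
In the first case the gap is at least $h/3\ge\gamma$. In the second, $\lambda_i=1/(1+s_i)$ with $0\le s_1\le4\gamma$ and $s_2\ge s_1+4\gamma$. So $(A,B)\in\mathcal P(\kappa,\gamma)$ in both cases.

The vector $v_1$ is the top eigenvector of $M$ and a bottom eigenvector of $B$. Hence, for unit $v$,
$$\sqrt g\,|\langle v,v_1\rangle|\le\cos_B(v,v_1)\le|\langle v,v_1\rangle|.\tag{6}$$

Give the algorithm $v_0=(2\beta/g)u+z_0$, with independent $z_0\sim\mathcal N(0,I/d)$. We have $\theta\langle u,v_1\rangle^2\ge\lambda_{\max}(M)-\|W\|\ge2h$, so $|\langle u,v_1\rangle|\ge4\sqrt g$. With probability $0.99$, both $|\langle z_0,v_1\rangle|\le3\beta$ and $\|v_0\|\le4$. In that case (6) gives $\cos_B(v_0,v_1)\ge\beta\ge\omega$. The normalized output therefore satisfies
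$$\Pr\big[\langle\hat v,v_1\rangle^2\ge1/2\big]\ge0.49.\tag{7}$$

#### B.2. Each round is sensitive to few directions

Write $\mathbb E_x$ for the mean over a fresh record given $M$. Let $\mathsf s(x)$ be the gradient in $M$ of its log-density. For every bounded $f$, we have $\nabla_M\mathbb E_xf=\mathbb E_x[f\mathsf s]$ and
$$\|\nabla_M\mathbb E_xf\|_F^2\le g^{-4}\,\mathbb E_xf^2,\qquad\|\nabla_M^2\mathbb E_xf\|_F^2\le g^{-4}\,\mathbb E_xf^2.\tag{8}$$

To see this, let $\Sigma\succeq gI$ be the covariance that depends on $M$, and write its sample as $\Sigma^{1/2}z$. The matrix $\Sigma$ is affine in $M$, with slope at most $1/6$ in absolute value. By the heat equation, the $j$-th derivative of $\mathbb E_xf$ in $\Sigma$ is
$$2^{-j}(\Sigma^{-1/2})^{\otimes2j}\,\mathbb E_x[f\,\mathrm{He}_{2j}(z)],$$
where $\mathrm{He}_{2j}$ is the Hermite tensor. Bessel's inequality gives $\|\mathbb E_x[f\,\mathrm{He}_{2j}]\|_F^2\le(2j)!\,\mathbb E_xf^2$, and (8) follows.

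For each coordinate $q_{t,s}$ of the $t$-th query, set
$$G_{t,s}=n\nabla_M\mathbb E_xq_{t,s},\qquad H_t=\sum_sG_{t,s}^2,\qquad\bar N=g^{-4}\beta^2d^3.$$
Derivatives are taken with the queries held fixed. By (8) and $n^2\rho\le\beta^2d^3$,
$$\operatorname{tr}H_t\le\bar N,\qquad\sum_s\|\nabla_MG_{t,s}\|_F^2\le\bar N.\tag{9}$$

The leading eigenspace of $H_t$ depends on $M$, so conditioning on it could reveal too much. We use a noisy sketch instead. Let $k=\lceil\beta d\rceil$. For $t\le r$, use fresh randomness to draw $Z_t\in\mathbb R^{d\times k}$ with independent columns from
$$\mathcal N(0,K_t),\qquad K_t=H_t+(\bar N/d)I.$$
The algorithm does not see these matrices. Set $Z_{r+1}=\hat v$, and $Z_t=0$ for $t>r+1$.

Let $\mathcal F_j$ consist of $v_0$, the coins, the answers $Y_t$ with $t\le\min\{j,r\}$, and $Z_1,\dots,Z_{j+1}$. Given $M$, $v_0$ and the coins, the answers and sketches in $\mathcal F_j$ have density
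$$p_M(Y_{\le j})\prod_{t\le\min\{j+1,r\}}p_M(Z_t\mid Y_{<t}).$$
This uses the fact that $q_t$ is chosen before $Y_t$ is seen. Let $S_j$ be the gradient in $M$ of the logarithm of this density. Put
$$\eta=rg^{-2}\sqrt{\beta\log d}.$$

**Lemma 15** *Let $D=D(M,u,\mathcal F_j)$ be symmetric, with $\|D\|_*\le12$ and $DZ_t=0$ for all $t\le j$. Then $|\mathbb E\langle D,S_j\rangle|\le Cd\eta$.*

**Proof.** *The sketches.* Write $H_t=\mathbf G\mathbf G^\top$, where $\mathbf G=[G_{t,1},G_{t,2},\dots]$. Then $\|K_t^{-1/2}\mathbf G\|\le1$. Let $\partial$ range over an orthonormal basis of directions for $M$. By (9), the expected squared norm of the score of one column of $Z_t$ is
$$\frac12\sum_\partial\big\|K_t^{-1/2}(\partial H_t)K_t^{-1/2}\big\|_F^2\le2\sum_\partial\big\|K_t^{-1/2}\partial\mathbf G\big\|_F^2\le2d.$$
Given $M$ and the algorithm's run, these scores are independent and centered. Their total contribution is at most $12\sqrt{2dkr}\le Cd\eta$.

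*The answers.* We may assume $j\le r$. Let $\mathbb E^-$ refer to running the same algorithm on $n-1$ records, with the same rule for drawing the sketches. Adding a record $x$ multiplies the conditional density of the answers by
$$L_j(x)=\exp\sum_{t\le j}\Big(\langle q_t(x),\xi_t\rangle-\tfrac12\|q_t(x)\|^2\Big),$$
where $\xi_t$ is the noise of the smaller run. Differentiating the product density of the $n$ exchangeable records gives
$$\mathbb E\langle D,\nabla_M\log p_M(Y_{\le j})\rangle=n\,\mathbb E^-\big\langle D,\mathbb E_x[\mathsf s\,L_j]\big\rangle.\tag{10}$$
Decompose $L_j=1+\sum_{t\le j}\langle q_t,\xi_t\rangle+\tilde L_j$. The constant contributes zero, because $\mathbb E_x\mathsf s=0$.

The linear part contributes $\sum_{t\le j}\mathbb E^-\langle D,\sum_s\xi_{t,s}G_{t,s}\rangle$. Let $\Pi_t$ project onto $\operatorname{range}(Z_t)^\perp$, so that $D=\Pi_tD\Pi_t$. The noise $\xi_t$ is independent of $(G_{t,\cdot},Z_t)$, and $\sum_s(\Pi_tG_{t,s}\Pi_t)^2\preceq\Pi_tK_t\Pi_t$. Lemmas 4 and 5, with $\operatorname{tr}K_t\le2\bar N$, bound this contribution by
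$$12\sum_{t\le j}\mathbb E^-\Big\|\sum_s\xi_{t,s}\Pi_tG_{t,s}\Pi_t\Big\|\le Cr\sqrt{\frac{\bar N\log d}k}\le Cd\eta.$$

For the remainder, fix $x$ and put $a_t=\|q_t(x)\|^2$. Both $L_t$ and $\tilde L_t$ are martingales. The $t$-th increment of $\tilde L$ has conditional second moment
$$L_{t-1}^2(e^{a_t}-1-a_t)+(L_{t-1}-1)^2a_t.$$
The process $L_t^2\exp(-\sum_{s\le t}a_s)$ is also a martingale, so $\mathbb E^-L_j^2\le e^\rho$. Doob's inequality gives $\mathbb E^-\max_t(L_t-1)^2\le C\rho$. Since $\sum_ta_t\le\rho$, we obtain $\mathbb E^-\tilde L_j^2\le C\rho^2$. By (8), the remainder contributes at most $Cg^{-2}n\rho\le Cd\eta$ to (10). ∎

#### B.3. The overlap grows slowly

Define
$$\mathcal K_0=\{0\},\qquad\mathcal K_{j+1}=\mathcal K_j+M\mathcal K_j+\operatorname{range}(Z_{j+1}).$$
Let $P_j$ project onto $\mathcal K_j$, and set
$$Q_j=I-P_j,\qquad b_j=(P_j-P_{j-1})u,\qquad b_0=0.$$
The space $\mathcal K_{j+1}$ is spanned by $\mathcal K_j$ and the columns of $M^{j+1-t}Z_t$ for $t\le j+1$. Hence $P_{j+1}-P_j$ has rank at most $(r+1)k$.

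**Lemma 16** *For every $j\ge0$, we have $\mathbb E\|b_{j+1}\|^2\le\theta^2\,\mathbb E\|b_j\|^2+C\eta$.*

**Proof.** We integrate by parts three times. There are no boundary terms, because $\pi$ is smooth and compactly supported.

*Varying $u$.* Fix $M$ and $\mathcal F_j$. Only $\pi$ and the density of $v_0$ depend on $u$. The gradient in $u$ of the joint log-density is
$$d\theta Wu-du+\nabla_u\log\phi^2+d(2\beta/g)z_0.$$
Integrate by parts against the linear field $u\mapsto b_{j+1}$, whose divergence is at most $(r+1)k$. Since $b_{j+1}^\top u=\|b_{j+1}\|^2$, (5) gives
$$\mathbb E\|b_{j+1}\|^2\le\theta\,\mathbb E[b_{j+1}^\top Wu]+C\eta.\tag{11}$$

*Varying $M$ away from $\mathcal K_j$.* Now fix $u$ and $\mathcal F_j$. The restriction of $M$ to $\mathcal K_j$ is obtained by finitely many adaptive matrix-vector products. Each value of this restriction determines an affine space of matrices $\{M+X:X=Q_jXQ_j\}$. The subspaces $\mathcal K_1,\dots,\mathcal K_{j+1}$ are constant on it.

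Divide the conditional densities in Lemma 6(c) by the GOE density. This shows that Lebesgue measure in $M$ disintegrates into multiples of Lebesgue measure on these affine spaces, so we may integrate by parts on each of them.

The gradient in $M$ of the joint log-density is $-\frac d2W+\nabla_M\log\phi^2+S_j$. Let $D=Q_jDQ_j$ be affine on each such space, with $\|D\|_*\le12$ on $\Omega$. Lemma 15 and (5) give
$$\mathbb E\langle D,W\rangle=\frac2d\,\mathbb E[\operatorname{div}D]+O(\eta),\tag{12}$$
where the divergence is taken within the affine space.

First take $D=\operatorname{sym}(b_{j+1}(Q_ju)^\top)$. It is constant on each space, so
$$\mathbb E[b_{j+1}^\top WQ_ju]=O(\eta).\tag{13}$$
For $j=0$, (11) and (13) prove the lemma.

For $j\ge1$, apply (12) at index $j-1$ with $D=\operatorname{sym}(Q_{j-1}Wb_jb_j^\top)$. On symmetric $d'\times d'$ matrices, the map $X\mapsto\operatorname{sym}(Xbb^\top)$ has trace $(d'+1)\|b\|^2/2$. Hence
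$$\mathbb E\|Q_{j-1}Wb_j\|^2\le\mathbb E\|b_j\|^2+C\eta.\tag{14}$$

*Combining.* Write $u=Q_ju+b_j+P_{j-1}u$ in (11). The first part is handled by (13). For the last part, $MP_{j-1}u$ lies in $\mathcal K_j$ and is orthogonal to $b_{j+1}$. Therefore
$$b_{j+1}^\top WP_{j-1}u=-\theta\|b_{j+1}\|^2\|P_{j-1}u\|^2\le0.$$
For the middle part,
$$\theta\,b_{j+1}^\top Wb_j\le\tfrac12\|b_{j+1}\|^2+\tfrac12\theta^2\|Q_{j-1}Wb_j\|^2.$$
Applying (14) and rearranging proves the lemma. ∎

#### B.4. Conclusion

Let $r'=\lceil Cg^{-1/2}\log(1/g)\rceil$ and $m=r+1+r'$. Let $\mathsf T_{r'}$ be the Chebyshev polynomial of the first kind. The vector $\mathsf T_{r'}(M/(2+h))\hat v$ lies in $\mathcal K_m$.

On the event in (7), its component along $v_1$ has size at least $(1+\sqrt h)^{r'}/3$. The rest has norm at most $1$. After normalization we obtain a unit vector $y\in\mathcal K_m$ with $y^\top My\ge2+2h$.

Since $\|W\|\le2+h$, this forces $\theta\langle u,y\rangle^2\ge h$. Thus $\mathbb E\|P_mu\|^2\ge0.49\,h/3\ge g$. On the other hand, Lemma 16 gives
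$$\mathbb E\|P_mu\|^2=\sum_{j\le m}\mathbb E\|b_j\|^2\le Cm^2e^{40m\sqrt g}\eta\le Cm^3e^{40m\sqrt g}g^{-2}\sqrt{\beta\log d}.$$
Finally, $m^3\le6g^{-3/2}e^{m\sqrt g}$ and $e^{41(r'+1)\sqrt g}\le g^{-C}$. Squaring gives (4). ∎

### C. Proof of Theorem 12

We may assume $\Lambda\beta<1$. We may then also assume $r\le d$, since otherwise (2) holds. We simulate the protocol by a noisy-sum algorithm with the same number of rounds.

Fix a reference record $x_0$. Given the earlier rounds, the records are independent, and record $i$ has density proportional to $\psi_{i,t-1}$ relative to the population. Relative to $\mathcal R_{i,t}(\cdot\mid x_0)$, its next message therefore has density proportional to
$$\bar\psi(o)=\mathbb E_x\psi_{i,t}(x;o)\in[e^{-1},e].$$
Here $\psi_{i,t}(x;o)$ is the ratio of Definition 3 with last message $o$.

Suppose first that population means are available with Gaussian noise. For all users in parallel, do the following.

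1. Draw $\lceil C\ell\rceil$ proposals $o$ from $\mathcal R_{i,t}(\cdot\mid x_0)$.
2. For each proposal, obtain $\bar\psi(o)-1+\mathcal N(0,\sigma^2)$, where $\sigma^{-2}=C\ell$.
3. Accept it with probability $(1+\text{answer})/4$, clipped to $[0,1]$. Use the first accepted proposal.

Without clipping, the acceptance probability has mean $\bar\psi(o)/4\in[0.09,0.68]$. Clipping changes this mean by at most $e^{-c/\sigma^2}$. All of a user's proposals are rejected with probability at most $e^{-cC\ell}$. A union bound shows that the simulated transcript is within total variation $0.01$ of the true one.

Now implement step 2 on $n'$ records, using the query $(\psi_{i,t}(x;o)-1)/(\sigma n')$ and multiplying its answer by $\sigma$. Since $|\psi_{i,t}-1|\le2\epsilon$, the budget is $\rho'=N'/n'^2$ with $N'=Cr\ell^2n\epsilon^2$.

In the run with population means, the $n'$ records are independent of the queries. The Kullback–Leibler divergence of that run from the implemented run, with the records included in both, is therefore
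$$\frac12\,\mathbb E\sum_t\Big\|\sum_{i\le n'}\big(q_t(x_i)-\mathbb E_xq_t\big)\Big\|^2\le\frac{n'\rho'}2.$$
This tends to zero as $n'\to\infty$.

For large $n'$, we thus have an $r$-round noisy-sum algorithm with success probability at least $1/2$. Its parameter in (2) is at most $C\sqrt r\,\ell\beta$. Apply (4) and use $\sqrt r\le g^{-1/4}e^{r\sqrt g}$. This gives $e^{83r\sqrt g}\ge1/(\Lambda\beta)$. ∎

### D. Proof of Theorem 14

Take $B=I$ and $A=\frac12(I+\frac14uu^\top)$. Draw $u$ with density proportional to $\phi(u)^2e^{-d\|u\|^2/2}$. Here $\phi$ is a fixed smooth radial cutoff, equal to $1$ near the unit sphere and supported on $\frac12\le\|u\|^2\le\frac32$. Then $(A,B)\in\mathcal P(1,\gamma)$.

Along with $Y_t$, reveal to an observer $V_t=\xi_t+\zeta_t$, where the $\zeta_t$ are fresh standard Gaussian vectors. Let $\mathcal G_j$ consist of the coins and $(Y_t,V_t)_{t\le j}$. Define
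$$e_j=\max\ \mathbb E\big\|\mathbb E[uu^\top\mid\mathcal G_j]\big\|,$$
where the maximum is over runs with at most $n$ records. Then $e_0\le C/d$, and success implies $e_r\ge1/6$. Put
$$f^\pm(x)=\exp\sum_{t\le j}\big(\langle q_t(x),\xi_t\pm\zeta_t\rangle-\|q_t(x)\|^2\big)-1.$$
Adding a record $x$ multiplies the conditional density of $\mathcal G_j$ by $1+f^-(x)$.

Let $y$ be a top eigenvector of $\mathbb E[uu^\top\mid\mathcal G_j]$ in the maximizing run. Integrate by parts against $u\mapsto yy^\top u$. The argument for (10) and Cauchy–Schwarz give
$$de_j\le C+n\sqrt{e_j}\,\big(\mathbb E^-\|\nabla_u\mathbb E_xf^-\|^2\big)^{1/2},\tag{15}$$
where $f^-$ is held fixed in the gradient. The $\zeta_t$ are symmetric and independent of the algorithm's run, so we may replace $f^-$ by $f^+$. The function $f^+$ depends only on $\mathcal G_{j-1}$ and $V_j$, and $V_j$ is independent of $(u,\mathcal G_{j-1})$.

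Write $\sqrt2\,x^A=X+X'$, with independent $X\sim\mathcal N(0,\frac12I+\frac14uu^\top)$ and $X'\sim\mathcal N(0,\frac12I)$. Let $F(X)=\mathbb E_x[f^+\mid X]$. The heat equation gives
$$\nabla_u\mathbb E_xf^+=\tfrac14\,\mathbb E_X[\nabla^2F(X)]\,u.$$
The likelihood ratio of $X$ to $X'$ has bounded second moment, because $\|u\|^2\le3/2$. Hence
$$\|\nabla_u\mathbb E_xf^+\|^2\le Cu^\top Hu,\qquad H=\mathbb E_{X'}\big[(\nabla^2F(X'))^2\big].$$
The matrix $H$ depends only on $f^+$. By Bessel's inequality, $\operatorname{tr}H$ is at most $8$ times the mean of $(f^+)^2$ under the record law with $u=0$.

For fixed $x$, the martingale $\sum_t\langle q_t(x),V_t\rangle$ is $\sqrt{2\rho}$-sub-Gaussian. Using $|e^s-1|\le|s|(1+e^s)$ and Jensen's inequality, we get $\mathbb E^-(\operatorname{tr}H)^p\le\rho^pe^{Cp^2}$ for $p\ge1$.

Take $p=1+\sqrt{\log d}$ and $\Lambda_0=e^{C\sqrt{\log d}}$ with $C$ large. Then $\mathbb E^-[\operatorname{tr}H;\ \operatorname{tr}H>\rho\Lambda_0]\le\rho/d$. Conditioning on $(\mathcal G_{j-1},V_j)$ gives
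$$\mathbb E^-[u^\top Hu]\le\rho\Lambda_0e_{j-1}+2\rho/d.$$
Substituting into (15),
$$e_j\le\frac Cd+\frac{C\Lambda_0N}{d^2}\Big(e_{j-1}+\frac1d\Big).$$
It follows that $1/6\le e_r\le(C/d)\max\{2,C\Lambda_0N/d^2\}^r$. Since $2^r\le\sqrt d$ and $d$ is large, the second term attains the maximum. Thus $N\ge c\,d^{2+1/r}/\Lambda_0$. ∎
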